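\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\varepsilon}

\title{\bf Simulations of Linear Controlled Systems:\\ How Many Controls Can One System Reproduce?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study continuous, not necessarily invertible, transformations between completely controllable linear systems, on bounded time intervals and with continuous controls. If every trajectory of the second system is the image of a trajectory of the first, then a linear transformation does the same job. If this is required only of the trajectories with H\"older control, the number of independent controls can increase. For a first system with controllability indices $p_1\ge\dots\ge p_r$, the largest number that can be reached is exactly
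$\max\{r,\ \sum_i p_i(p_i+1)/2-p_1-1\}$.
If it is required only of the trajectories with $C^\infty$ control, every completely controllable linear system is obtained from a single-input one.
\end{abstract}

{\footnotesize\tableofcontents}

\section{Introduction}

We compare two time-invariant linear controlled systems,
\begin{equation}\label{s1}
\dot x(t)=A_1x(t)+B_1u(t),\qquad x(t)\in\R^n,\quad u(t)\in\R^r,
\end{equation}
and
\begin{equation}\label{s2}
\dot y(t)=A_2y(t)+B_2v(t),\qquad y(t)\in\R^{n'},\quad v(t)\in\R^s.
\end{equation}
Throughout the paper, \emph{both systems are completely controllable and their controls are independent}, that is, $\operatorname{rank}B_1=r\ge1$ and $\operatorname{rank}B_2=s\ge1$. Their controllability indices are $p_1\ge\dots\ge p_r$ and $q_1\ge\dots\ge q_s$. A \emph{trajectory} is a pair (state, control) that solves the equation on some interval $[0,T]$, $0<T<\infty$, with a continuous control.

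Topologically equivalent systems of this kind are linearly equivalent \cite{Wil,Li}. In particular they have the same number of controls, a fact singled out by Li \cite[Section 5]{Li}. We ask whether this fact has a one-sided version. Can a continuous transformation that is merely \emph{onto} produce a system with more controls than the original?

Let $\mathcal V$ be one of three classes of controls: $C^0$, $C^\infty$, or the class $\mathcal H$ of functions that are H\"older continuous with some positive exponent.

\begin{definition}\label{def}
1) A continuous map $F(x,u)=(H(x),G(x,u))$ from $\R^n\times\R^r$ to $\R^{n'}\times\R^s$ \emph{brings} \eqref{s1} to \eqref{s2} if $F(x(\cdot),u(\cdot))$ is a trajectory of \eqref{s2} for every trajectory $(x(\cdot),u(\cdot))$ of \eqref{s1}. The latter is then called a \emph{lift} of its image.

2) System \eqref{s1} \emph{simulates \eqref{s2} topologically on $\mathcal V$} if, for one such $F$, every trajectory of \eqref{s2} with $v\in\mathcal V$ has a lift.

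3) The simulation is \emph{differential} if $F$ can be chosen of class $C^1$, and \emph{linear} if $F$ can be chosen linear.
\end{definition}

\begin{remark}
One map $F$ has to serve all $T$, all initial states of \eqref{s2} and all $v\in\mathcal V$. The control of a lift need only be continuous, and its initial state may be chosen freely.
\end{remark}

\begin{remark}\label{inv}
A linear equivalence $(x,u)\mapsto(Ox,Lx+Qu)$ preserves each of the three classes. Hence either system may be replaced by a linearly equivalent one.
\end{remark}

The linear classification is due to Brunovsk\'y \cite{Br} and the topological one to Willems \cite{Wil}. Li \cite{Li} treats the linear, differential and topological classifications together, and Definition \ref{def} is modelled on that treatment. Baratchart and Pomet \cite{BP} showed that much of this rigidity persists when one system is nonlinear. These works concern invertible transformations. For non-invertible ones, the linear problem goes back to Heymann's feedback simulation \cite{He}, and smooth maps between systems and the lifting of trajectories are studied in \cite{PLS,Gr}. In geometric analysis, Kaufman \cite{Ka} found a $C^1$ map of rank at most one from a cube onto a square, and Haj{\l}asz and Tyson \cite{HT} found related surjections onto metric spaces, including Carnot groups. Those maps are onto on points, whereas ours have to be onto on curves. We know of no earlier study of topological simulation in the above sense.

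We shall use the following property of $F$, which is proved in Appendix A.

\begin{proposition}\label{aff}
If $F=(H,G)$ brings \eqref{s1} to \eqref{s2}, then $G(x,u)=G_0(x)+G_1(x)u$ with $G_0$ and $G_1$ continuous.
\end{proposition}

Our results are these. Topological simulation on $C^0$ and differential simulation on $\mathcal H$ both coincide with linear simulation, and so they force $s\le r$. Topological simulation on $\mathcal H$ does not. Put
\begin{equation}\label{nu}
\nu=\nu(p_1,\dots,p_r)=\sum_{i=1}^r\frac{p_i(p_i+1)}2-p_1 .
\end{equation}
We prove that the largest possible $s$, on $\mathcal H$ as well as on $C^\infty$, is $\max\{r,\nu-1\}$. For instance, one continuous function of the state of a triple integrator reproduces exactly every $C^2$ curve $[0,T]\to\R^2$. We also prove that on $C^\infty$ every system \eqref{s2} is simulated by a single-input system. The main difficulty is to encode all the curves at once, so that two lifts come close only where the encoded curves are much closer still. We do this scale by scale with random perturbations.

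Section \ref{pre} fixes notation. Sections \ref{lin}, \ref{dif} and \ref{top} treat linear, differential and topological simulation. The construction behind Section \ref{top} is carried out in Section \ref{con}.

\section{Some preliminaries}\label{pre}

\subsection{Canonical form and weights}

By \cite{Br} and Remark \ref{inv}, we may assume that \eqref{s1} consists of the chains of integrators $z_i^{(p_i)}=u_i$, $1\le i\le r$. We use the coordinates
\[
x_{i,w}=z_i^{(p_i-w)}\quad(1\le w\le p_i),\qquad\text{so that}\quad \dot x_{i,1}=u_i,\quad \dot x_{i,w}=x_{i,w-1}\ \ (w\ge2),
\]
and call $w$ the \emph{weight} of $x_{i,w}$. System \eqref{s2} is put in the same form, with coordinates $y_{j,w}$.

The symbol $|\cdot|$ denotes the maximum norm. For $h>0$ put
\[
\|x\|_h=\max_{i,w}h^{-w}|x_{i,w}| .
\]
Then $\|x\|_h\le(h'/h)\|x\|_{h'}$ for $h'\le h$. By Taylor's formula, every trajectory of a canonical system satisfies
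\begin{equation}\label{drift}
\|x(t')\|_h\le3\|x(t)\|_h+\frac{|t'-t|}{h}\sup|u|\qquad\text{if }|t'-t|\le h .
\end{equation}

For a non-integer $\kappa>0$ with integer part $K$, the $C^\kappa$ norm of a function on $\R$ is the maximum of the sup norms of its derivatives of order $0,\dots,K$ and of the $(\kappa-K)$-H\"older seminorm of the last one.

\subsection{The local lemma}

\begin{theorem}[Erd\H{o}s and Lov\'asz \cite{EL}]\label{lll}
Consider finitely many events, each determined by some members of a family of independent random variables. Suppose that each event has probability at most $\varrho$ and shares variables with at most $D\ge1$ others. If $4\varrho D\le1$, then with positive probability none of the events occurs.
\end{theorem}

\section{Linear simulation}\label{lin}

We first show that nothing is gained from nonlinear maps when all continuous controls must be reproduced. No novelty is claimed for the equivalence of 1) and 2) below; compare \cite{He}.

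\begin{theorem}\label{tlin}
The following are equivalent:
\begin{enumerate}
\item[1)] $s\le r$ and $q_i\le p_i$ for $1\le i\le s$;
\item[2)] \eqref{s1} simulates \eqref{s2} linearly on $C^0$;
\item[3)] \eqref{s1} simulates \eqref{s2} topologically on $C^0$.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas. The first is a form of the fast-variation argument in \cite[Section 6]{Li}.

\begin{lemma}\label{dep}
Let $f_0,\dots,f_{k-1}\in C(\R^n)$ satisfy $\frac d{dt}f_l(x(t))=f_{l+1}(x(t))$ for $l<k-1$ along all trajectories of \eqref{s1}. Then $f_0$ depends only on the coordinates of weight at least $k$.
\end{lemma}

\begin{proof}
The case $k=1$ is empty. Let $k\ge2$. By induction, $f_0$ and $f_1$ depend only on the coordinates of weight at least $k-1$. Let $x$ and $\hat x$ have the same coordinates of weight at least $k$.

Define a trajectory on $[0,\delta]$ as follows. The coordinates of weight $k-1$ move at constant speed from those of $x$ to those of $\hat x$. In the same chains, the heavier coordinates start from those of $x$, and the lighter ones and the controls are obtained by differentiation. The remaining chains are zero.

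As $\delta\to0$, the coordinates of weight at least $k-1$ stay bounded, and their values at time $\delta$ tend to those of $\hat x$. So $f_1$ stays bounded, and $f_0(\hat x)=\lim f_0(x(\delta))=f_0(x)$.
\end{proof}

\begin{lemma}\label{nolift}
Suppose that 1) fails and that $F$ brings \eqref{s1} to \eqref{s2}. Let $\omega_R$ be the modulus of continuity of $(G_0,G_1)$ on $\{|x|\le R\}$. Let $\omega\in C([0,1])$ vanish at $0$, be positive elsewhere, and satisfy $\omega_R(Rt)=o(\omega(t))$ as $t\to0$ for all integers $R\ge1$. Then no trajectory with the control $v_j=\omega^{1/j}$, $1\le j\le s$, has a lift.
\end{lemma}

\begin{proof}
Since 1) fails, there is $k$ with $\#\{j:q_j\ge k\}>\#\{i:p_i\ge k\}$. If $q_j\ge k$, Lemma \ref{dep} shows that the component $H_{j,q_j}$ depends only on the chains with $p_i\ge k$. Its $q_j$-th derivative along trajectories is the $j$-th component of $G$. Hence $(G_1)_{ji}=0$ whenever $q_j\ge k>p_i$, and the rows of $G_1(x)$ are linearly dependent for every $x$.

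Suppose that $(x,u)$ is a lift. Take a row vector $\eta\ne0$ with $\eta G_1(x(0))=0$, and an integer $R$ bounding $|x|$ and $|\dot x|$. Since $v(0)=0$,
\[
\eta v(t)=\eta\big[G_0(x(t))-G_0(x(0))\big]+\eta\big[G_1(x(t))-G_1(x(0))\big]u(t)=o(\omega(t)).
\]
But $\eta v(t)\sim\eta_j\omega(t)^{1/j}$, where $j$ is the largest index with $\eta_j\ne0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tlin}]
If 1) holds, put $y_{i,w}=x_{i,w}$ and $v_i=u_i$ for $i\le s$, $w\le q_i$. Every trajectory is lifted by integration, so 2) holds. Clearly 2) implies 3). Finally, 3) implies 1) by Lemma \ref{nolift} with
\[
\omega(t)=\sqrt t+\sum_{R\ge1}2^{-R}\min\{1,\omega_R(Rt)\}^{1/2}.\qedhere
\]
\end{proof}

\section{Differential simulation}\label{dif}

For differentiable transformations, H\"older controls are already enough to force the linear criterion.

\begin{theorem}\label{tdif}
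System \eqref{s1} simulates \eqref{s2} differentially on $\mathcal H$ if and only if $s\le r$ and $q_i\le p_i$ for $1\le i\le s$. The same holds with locally H\"older maps $F$ in place of $C^1$ maps.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem \ref{tlin}. If $F$ is locally H\"older, then each $\omega_R(t)$ is bounded by a multiple of a positive power of $t$. We choose the control in Lemma \ref{nolift} so as to beat this power. Here ``locally H\"older'' is meant with a fixed exponent $\alpha\in(0,1]$, and $\alpha=1$ covers $C^1$ maps. The lemma then applies with $\omega(t)=t^{\alpha/2}$, and the resulting control belongs to $\mathcal H$.
\end{proof}

\section{Topological simulation}\label{top}

We come to the main results. Recall the number $\nu$ from \eqref{nu}.

\begin{theorem}\label{main}
Let $N_*=\max\{r,\nu-1\}$.
\begin{enumerate}
\item[1)] System \eqref{s1} simulates $\dot y=v$, $y\in\R^{N_*}$, topologically on $\mathcal H$.
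\item[2)] If \eqref{s1} simulates \eqref{s2} topologically on $\mathcal H$, or merely on $C^\infty$, then $s\le N_*$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{univ}
If $r=1$ and $n\ge(q_1^2+q_1+1)\sqrt s+q_1+1$, then \eqref{s1} simulates \eqref{s2} topologically on $C^\infty$.
\end{theorem}

We split the proofs into an obstruction and a construction. The obstruction uses an estimate of a kind familiar in sub-Riemannian geometry.

\begin{lemma}\label{box}
Let $F=(H,G)$ bring \eqref{s1} to \eqref{s2}. As $\delta\to0$, uniformly for $x$ in a bounded set and $\|\xi\|_\delta\le1$,
\[
|H(x+\xi)-H(x)|\le C\max_i|\xi_{i,1}|+o(\delta).
\]
\end{lemma}

\begin{proof}
By controllability, the vector $(\delta^{-w}\xi_{i,w})$ equals $\int_0^1e^{-tA_1}B_1\bar u(t)\,dt$ for a continuous $\bar u$ with $|\bar u|\le C$. For $u(t)=\bar u(t/\delta)$ we get $\int_0^\delta e^{-tA_1}B_1u(t)\,dt=\xi$, and in particular $\int_0^\delta u_i\,dt=\xi_{i,1}$.

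Thus the trajectory from $x$ with control $u$ and the trajectory from $x+\xi$ with control $0$ meet at time $\delta$. Both stay within $C\delta$ of $x$. Integrate the derivative $A_2H+B_2G_0+B_2G_1u$ of $H$ along each of them and subtract. By uniform continuity,
\[
H(x+\xi)-H(x)=B_2G_1(x)\int_0^\delta u\,dt+o(\delta).\qedhere
\]
\end{proof}

\begin{proposition}\label{upper}
If $s>r$ and $s\ge\nu$, then \eqref{s1} does not simulate \eqref{s2} topologically on $C^\infty$.
\end{proposition}

\begin{proof}
Suppose that it does, and let $f=(H_{j,1})_{j\le s}:\R^n\to\R^s$. With $v=0$ the coordinates $y_{j,1}$ are arbitrary constants. So for every $c\in\R^s$ the set $f^{-1}(c)$ contains a trajectory of \eqref{s1}.

\emph{Step 1.} Consider the countably many affine subspaces
\begin{align*}
\Theta_{i,\gamma}&=\{x:\ x_{i,p_i}=\gamma,\ \ x_{l,w}=0\text{ for }l<i,\ w<p_l\}\qquad(1\le i\le r,\ \gamma\in\mathbb Q),\\
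\Theta_\infty&=\{x:\ x_{l,w}=0\text{ for all }l\text{ and }w<p_l\}.
\end{align*}
Every trajectory meets one of them. Indeed, either all $z_i$ are constant, or the first non-constant $z_i$ takes a rational value. Hence their images under $f$ cover $\R^s$.

\emph{Step 2.} On each of these subspaces, the weights of the free coordinates add up to at most $s$.

On $\Theta_{i,\gamma}$ the fixed coordinates have total weight $p_1$ if $i=1$, and at least $\binom{p_1}2+1\ge p_1$ if $i\ge2$. So the free ones have total weight at most $\nu\le s$.

On $\Theta_\infty$ the free coordinates have total weight $n$. If $n\le r+1$, then $n\le s$. Otherwise $p_1\ge3$ or $p_1=p_2=2$, and then $\nu-n=\sum_i\binom{p_i}2-p_1\ge0$.

\emph{Step 3.} Fix $0<\eta<1$. By Step 2, a bounded part of one of the subspaces is covered by $C\eta^{-r}\delta^{-s}$ boxes whose sides are $\eta\delta$ in weight $1$ and $\delta^w$ in weight $w\ge2$. For small $\delta$, Lemma \ref{box} bounds the diameter of the image of each box by $C\eta\delta$, with $C$ independent of $\eta$. So the image of this bounded part has measure at most $C\eta^{s-r}$. Letting $\eta\to0$ shows that it is a null set, contrary to Step 1.
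\end{proof}

\begin{proposition}\label{key}
Let $N,k,M$ and $p_1\ge\dots\ge p_r$ be positive integers, and let $\nu$ be given by \eqref{nu}. Suppose that a real number $\beta$ and a non-integer $\kappa$ satisfy
\begin{equation}\label{hyp}
\beta>k-1,\qquad k(1+\beta)<\kappa<p_1,\qquad W+4\beta<\nu,\qquad\text{where }W=N\sum_{0\le l<\kappa}(\kappa-l).
\end{equation}
Then there is a continuous $F$ bringing the system $z_i^{(p_i+k-1)}=u_i$, $1\le i\le r$, to the system $y^{(k)}=v$, $y\in\R^N$, such that:
\begin{enumerate}
\item[1)] $F$ vanishes outside the slab $-1<z_1<M+3$;
\item[2)] for every $y:\R\to\R^N$ of $C^\kappa$ norm at most $M$, the trajectory defined by $y$ on $[0,M]$ has a lift along which $0\le z_1\le M+2$.
\end{enumerate}
\end{proposition}

We postpone the proof to Section \ref{con}.

\begin{proof}[Proof of Theorems \ref{main} and \ref{univ}]
Suppose that Proposition \ref{key} provides maps $F_M$, $M=1,2,\dots$, for the same $N$, $k$ and $p_i$. Translations in $z_1$ preserve trajectories, so we may move the slabs until they are at mutual distance at least $1$. The sum of the translated maps is then locally finite, and it brings the first system to the second because the second is linear. It lifts every trajectory that some $F_M$ lifts.

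Part 2) of Theorem \ref{main} is Proposition \ref{upper}. Part 1) follows from Theorem \ref{tlin} if $N_*=r$. Otherwise $p_1\ge2$, and we take
\[
N=\nu-1,\quad k=1,\quad \alpha_M=\frac1{2N+2+M},\quad \kappa=1+\alpha_M,\quad\beta=\frac{\alpha_M}2 .
\]
Then $W+4\beta=N+2\alpha_M(N+1)<\nu$, so \eqref{hyp} holds. A curve $y$ on $[0,T]$ with H\"older derivative extends to a compactly supported function in some $C^{1+\alpha}(\R)$. For large $M$ we have $T\le M$, and the $C^{1+\alpha_M}$ norm of the extension is at most $M$. So $y$ is lifted by $F_M$.

For Theorem \ref{univ}, put $k=q_1$ and $d=k^2+k+1$. Apply Proposition \ref{key} with $N=s$, $\beta=k$, $\kappa=d-\frac12$ and the single index $p=n-k+1\ge d\sqrt s+2$. Here $2W=sd^2$ and
\[
2\nu(p)=p(p-1)>sd^2+3d>2W+8\beta,
\]
so \eqref{hyp} holds. Thus \eqref{s1} simulates $y^{(k)}=v$, $y\in\R^s$, on $C^\infty$. Now compose with the projection of this system onto \eqref{s2} from the proof of Theorem \ref{tlin}, which leaves the control unchanged.
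\end{proof}

\begin{example}
For $z^{(n)}=u$ with $n\ge3$ we have $N_*=(n+1)(n-2)/2$. So chains of $3$, $4$ and $10$ integrators simulate $2$, $5$ and $44$ independent controls on $\mathcal H$, and no more. For $n=4$ the map $H$ sends $\R^4$ onto $\R^5$.
\end{example}

\begin{remark}
Step 2 of the proof of Proposition \ref{upper} shows that $N_*>r$ unless the indices are $(1,\dots,1)$ or $(2,1,\dots,1)$. Theorem \ref{main} also shows that, for fixed $q_1$, the order $\sqrt s$ in Theorem \ref{univ} is optimal. We do not determine the best dependence on $q_1$.
\end{remark}

\section{Proof of Proposition \ref{key}}\label{con}

We keep the notation of Proposition \ref{key}. By \eqref{hyp}, $p_1\ge2$ and $\nu\ge2$. Let $K$ be the integer part of $\kappa$ and let $I=[0,M+2]$.

We work with an independent variable $\theta$, which will later be the coordinate $z_1$. A \emph{signal} is an $\R^r$-valued function $Z(\theta)$. Put
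\[
S=\{(i,w):1\le w\le p_i\}\setminus\{(1,p_1)\},\qquad JZ=\big(Z_i^{(p_i-w)}\big)_{(i,w)\in S},\qquad UZ=\big(Z_i^{(p_i)}\big)_{i\le r}.
\]
The pair $(JZ,UZ)$ solves the canonical system with chains of lengths $p_1-1,p_2,\dots,p_r$, so \eqref{drift} applies to it. Let $E$ be the drift matrix of that system. The weights in $S$ add up to $\nu$.

\subsection{Separating the edges of a network}

The lemma of this subsection is in the spirit of the thick embeddings of graphs of Kolmogorov and Barzdin \cite{KB}. For a use of the local lemma at every scale of an embedding, see \cite{NN}.

Let $1/h$ be a positive integer. A \emph{network of step $h$} is a finite graph whose vertices lie over points $\sigma\in h\Z\cap I$ and whose edges lie over \emph{cells} $[\sigma,\sigma+h]$. Such an edge joins a vertex over $\sigma$ to a vertex over $\sigma+h$. The network has \emph{degree at most $\Delta$} if each vertex belongs to at most $\Delta$ edges over each adjacent cell. An edge then shares a vertex with at most $2\Delta$ edges over its own cell, itself included. Edges without a common vertex are called \emph{disjoint}.

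Fix a smooth function $\chi$ with compact support in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Given an amplitude $a>0$ and $\eta\in[-c_0,c_0]^S$, the \emph{bump} at $\sigma$ is the signal with components
\[
a\,\chi\Big(\frac{\theta-\sigma}h\Big)\sum_{w:\,(i,w)\in S}\eta_{i,w}\,h^w\,\frac{(\theta-\sigma)^{p_i-w}}{(p_i-w)!}.
\]
We fix $c_0>0$, depending only on $\chi$ and the $p_i$, so that any sum $V$ of bumps, at most one for each $\sigma$, satisfies
\begin{equation}\label{bump}
|V_i^{(l)}|\le C_l\,a\,h^{p_i-l}\quad(l\ge0),\qquad\text{with $1$ in place of $C_l$ when }l\le p_i .
\end{equation}
In particular $\|JV\|_h\le a$ and $|UV|\le a$.

\begin{lemma}\label{sep}
Consider a network of step $h$ and degree at most $\Delta$, in which each edge $e$ carries a smooth signal $Z_e$ on its cell. Let $m,\Lambda,\lambda\ge1$ and let $\ell\ge1$ be an integer. Suppose that a symmetric relation, being \emph{rivals}, is given between edges over the same cell. Assume that each edge has at most $m$ rivals, that $|UZ_e-UZ_{\hat e}|\le\Lambda a$ for rivals $e,\hat e$, and that
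\begin{equation}\label{small}
C_*\,\Lambda\lambda\,(m\lambda^{-\nu})^\ell\le1,
\end{equation}
where $C_*$ is a suitable constant depending only on $\ell$, $\Delta$ and the $p_i$.

Then one can choose a bump of amplitude $a$ for each vertex, and add to each $Z_e$ the bumps of its two vertices, so that the following holds. There are no pairwise disjoint edges $e_0,\dots,e_\ell$, with $e_1,\dots,e_\ell$ rivals of $e_0$, and no $\theta$ in their cell, such that
\begin{equation}\label{bad}
\|JZ_{e_i}(\theta)-JZ_{e_0}(\theta)\|_{h/\lambda}\le13a\qquad(1\le i\le\ell).
\end{equation}
\end{lemma}

\begin{proof}
Choose the vectors $\eta$ of the vertices independently and uniformly. For each tuple $(e_0,\dots,e_\ell)$ as above, consider the event that \eqref{bad} holds for some $\theta$.

After the perturbation, $|UZ_{e_i}-UZ_{e_0}|\le3\Lambda a$. Take at most $5\Lambda\lambda$ points of the cell so that every point of the cell is within $h/(3\Lambda\lambda)$ of one of them. By \eqref{drift}, the event implies \eqref{bad} with $40a$ in place of $13a$ at one of these points.

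Fix such a point $\theta$, and let $\sigma$ be an endpoint of the cell with $|\theta-\sigma|\le h/2$. Condition on all variables except those of the vertices of $e_1,\dots,e_\ell$ over $\sigma$. These $\ell$ vertices are distinct and do not belong to $e_0$. Each contributes $a\,e^{(\theta-\sigma)E}(h^w\eta_{i,w})$ to the value of $JZ$ on its edge. This is a linear function of $\eta$ with determinant $a^{|S|}h^\nu$, and it has to fall in a given box of volume $(80a)^{|S|}(h/\lambda)^\nu$. Hence the event has probability at most
\[
5\Lambda\lambda\,\big((40/c_0)^{|S|}\lambda^{-\nu}\big)^\ell .
\]

An event involves $2(\ell+1)$ vertices. A vertex belongs to at most $2\Delta$ edges, and an edge to at most $(\ell+1)m^\ell$ tuples. So each event shares variables with at most $4\Delta(\ell+1)^2m^\ell$ others, and Theorem \ref{lll} applies.
\end{proof}

\subsection{Encoding curves by signals}

Fix $R\ge1$; its value is specified in Subsection \ref{end}. In the present subsection, constants may depend on $R$ and on the data of Proposition \ref{key}, but not on $j$ or $L$. Since $2\beta/(\nu-1)\le4\beta/\nu<1-W/\nu$, there is a rational $\gamma\in(0,1)$ with
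\begin{equation}\label{gam}
\gamma(\nu-1)>2\beta,\qquad(1-\gamma)\nu>W .
\end{equation}
Let $L$ be a large integer such that $L_1=L^{1-\gamma}$ and $L_2=L^\gamma$ are even integers and $L^\beta\ge3$. For $j\ge0$ put
\[
\e_j=L^{-j},\qquad h_j=\e_j/L_1=L_2\e_{j+1},\qquad a_j=\e_j^\beta .
\]
Note that $\sum_{i>j}2a_i\le a_j$.

For $j\ge1$, let $T_j$ be the set of odd multiples of $\e_j$. Since $L$ is even, these sets are pairwise disjoint. A \emph{label} of level $j$ at $\tau\in T_j$ is an $\R^N$-valued polynomial $P$ of degree at most $K$ with $P^{(l)}(\tau)\in\e_j^{\kappa-l}\Z^N$ for $l\le K$. A \emph{word} $c$ is a choice of one label $P_{j,\tau}$ for each pair $(j,\tau)$. It is a \emph{code} of $Y:\R\to\R^N$ if $Y$ has $C^\kappa$ norm at most $R$ and
\[
|P_{j,\tau}^{(l)}(\tau)-Y^{(l)}(\tau)|\le R\,\e_j^{\kappa-l}\qquad\text{for all }j,\ \tau\text{ and }l\le K .
\]
By Taylor's formula, a code satisfies
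\begin{equation}\label{tay}
|P_{j,\tau}^{(l)}(\theta)-Y^{(l)}(\theta)|\le C\e_j^{\kappa-l}\qquad(|\theta-\tau|\le3\e_j,\ l\le K).
\end{equation}
The label $P_{j,\tau}$ is \emph{alive} at $\theta$ if $|\theta-\tau|<2\e_j$. The \emph{$j$-record} of a word at $\theta$ is the indexed family of its labels of level at most $j$ that are alive at $\theta$.

\begin{lemma}\label{enc}
If $L$ is large enough, one can attach to every word $c$ smooth signals $V^c_j$ on $\R$, $j\ge1$, with the following properties.
\begin{enumerate}
\item[1)] $|(V_j^c)_i^{(l)}|\le2a_j\e_j^{p_i-l}$ for $l\le p_i$, and the $i$-th component of $Z^c=\sum_jV^c_j$ is of class $C^{p_i+k-1}$.
\item[2)] The germ of $V_j^c$ at $\theta$ depends only on the $j$-record of $c$ at $\theta$.
\item[3)] Let $c,\hat c$ be codes of $Y,\hat Y$, let $\theta\in I$ and $j\ge1$. If $\|JZ^c(\theta)-JZ^{\hat c}(\theta)\|_{\e_{j+1}}\le a_j$, then $|Y^{(l)}(\theta)-\hat Y^{(l)}(\theta)|\le C\e_j^{\kappa-l}$ for $l\le K$.
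\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1. The networks.} Counting lattice points with the help of \eqref{tay} gives two facts about codes.
\begin{enumerate}
\item[(a)] Given $P_{j,\tau}$, each of $P_{j,\tau\pm2\e_j}$ has at most $\Delta$ possible values, where $\Delta$ is a constant.
\item[(b)] Given the $(j-1)$-record at $\theta$, a label of level $j$ alive at $\theta$ has at most $CL^W$ possible values.
\end{enumerate}
For (b), each component of the $l$-th derivative of the label at its own $\tau$ lies in $\e_j^{\kappa-l}\Z$ and in a known interval of length $C\e_{j-1}^{\kappa-l}$. When $j=1$ this interval comes from the bound on $Y$.

Let $h$ be $\e_j$ or $h_j$. Labels of level at most $j$ appear and disappear only at multiples of $h$. So the $j$-record of a word is constant inside each cell of length $h$, and it contains the $j$-records at both endpoints. Let $\Gamma(j,h)$ be the network whose vertices are the $j$-records of codes at the points of $h\Z\cap I$, and whose edges are the $j$-records of codes inside the cells.

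An edge has at most one label more than its vertex over $\sigma$. Indeed, a new label of level $i$ appears only if $\sigma\in T_i$, which happens for at most one $i$, and the vertex then contains $P_{i,\sigma}$. By (a), $\Gamma(j,h)$ has degree at most $\Delta$.

Once bumps are chosen for the vertices of $\Gamma(j,h)$, a word receives the sum over $\sigma$ of the bumps of its $j$-records. A record that is not a vertex contributes nothing. We let $V_j^c$ be the sum of two such signals of amplitude $a_j$, one from $\Gamma(j,\e_j)$ and one from $\Gamma(j,h_j)$. Whatever the choice of bumps, 2) holds, and 1) follows from \eqref{bump} and $\beta>k-1$.

Write $Z^c_{[j]}=V_1^c+\dots+V_j^c$. We choose the bumps inductively so as to have:
\begin{quote}
$(\mathrm P_j)$ Let $Q\subset I$ be a cell of length $h_j$, let $\theta\in Q$, and let $c,\hat c$ be codes. If $\|JZ^c_{[j]}(\theta)-JZ^{\hat c}_{[j]}(\theta)\|_{\e_{j+1}}\le4a_j$, then $c$ and $\hat c$ have the same $j$-record at one of the endpoints of $Q$.
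\end{quote}
Property $(\mathrm P_0)$ is trivial, since $0$-records are empty. Assume $(\mathrm P_{j-1})$.

\emph{Step 2. The first perturbation.} By 2), each edge of $\Gamma(j,\e_j)$ carries a well-defined signal $Z^c_{[j-1]}$. Its cell lies in a unique cell $Q$ of length $h_{j-1}$. Call two edges over the same cell rivals if they determine the same $(j-1)$-record at an endpoint of $Q$. By (a) and (b), an edge has at most $2\Delta\cdot CL^W\cdot\Delta$ rivals.

The signals $Z_{[j-1]}$ of two rivals have the same germ at an endpoint of $Q$. Fix an integer $b\ge\beta+1$. By Taylor's formula and \eqref{bump}, their values of $UZ_{[j-1]}$ differ on $Q$ by at most
\[
Ch_{j-1}^b\sum_{1\le i\le j-1}a_ih_i^{-b}\le Ca_{j-1}=CL^\beta a_j .
\]
We apply Lemma \ref{sep} with $a=a_j$, $\lambda=L_1$, $m=CL^W$ and $\Lambda=CL^\beta$. By \eqref{gam}, we can fix $\ell$ with $\ell\,((1-\gamma)\nu-W)>1+\beta$. Then \eqref{small} holds for large $L$, uniformly in $j$. Let $\tilde Z^c$ be $Z^c_{[j-1]}$ plus the resulting bumps.

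For each edge $e$ and each $\theta$ in its cell,
\begin{equation}\label{mult}
\text{at most $2\Delta\ell$ rivals $\hat e$ of $e$ satisfy }\ \|J\tilde Z_e(\theta)-J\tilde Z_{\hat e}(\theta)\|_{h_j}\le13a_j .
\end{equation}
To see this, take among these rivals a maximal pairwise disjoint family containing $e$. It has at most $\ell$ members, and each of the rivals in question shares a vertex with one of them.

\emph{Step 3. The second perturbation.} The network $\Gamma(j,h_j)$ is a subdivision of $\Gamma(j,\e_j)$, and its edges carry the signals $\tilde Z^c$. Call two of its edges over the same cell rivals if they come from rivals of Step 2 and satisfy $\|J\tilde Z_e-J\tilde Z_{\hat e}\|_{h_j}\le4a_j$ somewhere in that cell.

For such edges $|U\tilde Z_e-U\tilde Z_{\hat e}|\le\Lambda a_j$, again with $\Lambda=CL^\beta$. Take at most $\Lambda+2$ points so that every point of the cell is within $h_j/\Lambda$ of one of them. By \eqref{drift}, rivals satisfy the inequality in \eqref{mult} at one of these points. So an edge now has at most $2\Delta\ell(\Lambda+2)\le CL^\beta$ rivals.

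We apply Lemma \ref{sep} again, with $a=a_j$, $\lambda=L_2$ and with $1$ in place of $\ell$. The left side of \eqref{small} is at most $CL^{2\beta-\gamma(\nu-1)}$, which by \eqref{gam} is less than $1$ for large $L$. This completes the definition of $V_j^c$.

\emph{Step 4. Proof of $(\mathrm P_j)$.} Let $c,\hat c,\theta$ satisfy its hypothesis. Since $L_1,L_2\ge2$, removing the two perturbations one after the other and using \eqref{bump} gives
\begin{align*}
\|J\tilde Z^c(\theta)-J\tilde Z^{\hat c}(\theta)\|_{h_j}&\le2a_j+2a_j=4a_j,\\
\|JZ_{[j-1]}^c(\theta)-JZ_{[j-1]}^{\hat c}(\theta)\|_{\e_j}&\le2a_j+2a_j\le4a_{j-1}.
\end{align*}
By the second line and $(\mathrm P_{j-1})$, the edges of $c$ and $\hat c$ are rivals in Step 2. By the first line, their edges over $Q$ are rivals in Step 3. By the conclusion of Lemma \ref{sep} in Step 3, these edges are not disjoint. This is $(\mathrm P_j)$.

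\emph{Step 5. Proof of 3).} By 1), $\|J(Z^c-Z^c_{[j]})\|_{\e_{j+1}}\le a_j$. So the hypothesis of 3) implies that of $(\mathrm P_j)$. Hence $c$ and $\hat c$ share a label $P_{j,\tau}$ with $|\theta-\tau|\le3\e_j$, and \eqref{tay} gives the conclusion.
\end{proof}

\subsection{Decoding}

From now on $L$ is fixed, and constants $C$ may depend on it. Let $D$ denote the total derivative in $\theta$ along signals. Thus, for a smooth function $f(\theta,\xi)$ on $\R\times\R^S$, the expression $D^lf$ is the smooth function of $\theta$, $\xi=JZ$ and $UZ,\dots,(UZ)^{(l-1)}$ that represents $\frac{d^l}{d\theta^l}f(\theta,JZ(\theta))$. The next lemma is an extension theorem of Whitney type \cite{Wh}.

\begin{lemma}\label{dec}
There are smooth maps $f_j:\R\times\R^S\to\R^N$ such that, for $0\le l\le k$, the functions $D^lf_j$ converge locally uniformly in all their variables as $j\to\infty$, and the limit $f$ of $f_j$ satisfies
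\[
f(\theta,JZ^c(\theta))=Y(\theta)\qquad\text{whenever $\theta\in I$ and $c$ is a code of $Y$.}
\]
\end{lemma}

\begin{proof}
\emph{Step 1.} By \eqref{hyp} there is $\mu\in(k,k+1)$ with $\mu(1+\beta)\le\kappa$. Put $\rho(\xi)=\max|\xi_{i,w}|^{1/w}$. We claim that, for codes $c,\hat c$ of $Y,\hat Y$ and for $\theta\in I$,
\begin{equation}\label{hol}
|Y^{(l)}(\theta)-\hat Y^{(l)}(\theta)|\le C\rho\big(JZ^c(\theta)-JZ^{\hat c}(\theta)\big)^{\mu-l}\qquad(l\le k).
\end{equation}
Let $\rho$ be the value appearing on the right. Lemma \ref{enc} 3) applies to every $j\ge1$ with $\rho\le a_j\e_{j+1}$. If there is a largest such $j$, then $\e_j^{1+\beta}\le C\rho$, and \eqref{hol} follows because $\kappa-l\ge(1+\beta)(\mu-l)$. If all $j$ qualify, the left side vanishes. If none does, then $\rho$ is bounded below, and we use the bound $R$.

\emph{Step 2.} Let $\chi_0\ge0$ be smooth, with compact support in $(-1,1)$, and such that its integer translates add up to $1$. For $j\ge0$, $\delta=2^{-j}$, $\sigma\in\delta\Z$ and $\iota\in\Z^S$, put
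\[
\psi_\alpha(\theta,\xi)=\chi_0\Big(\frac{\theta-\sigma}\delta\Big)\prod_{(i,w)\in S}\chi_0\Big(\delta^{-w}\big(e^{(\sigma-\theta)E}\xi\big)_{i,w}-\iota_{i,w}\Big),\qquad\alpha=(j,\sigma,\iota).
\]
We write $|\alpha|=j$. For each $j$ these functions form a partition of unity whose supports have multiplicity at most $2^{|S|+1}$. Since
\[
D\big(e^{(\sigma-\theta)E}\xi\big)_{i,w}=\frac{(\sigma-\theta)^{w-1}}{(w-1)!}\,(UZ)_i,
\]
we have, on every bounded set of the variables,
\begin{equation}\label{dpsi}
|D^l\psi_\alpha|\le C\delta^{-l}\qquad(l\le k).
\end{equation}
Any two points $(\theta,\xi)$ and $(\hat\theta,\hat\xi)$ of the support of $\psi_\alpha$ satisfy
\begin{equation}\label{supp}
|\theta-\hat\theta|\le2\delta,\qquad\|e^{(\hat\theta-\theta)E}\xi-\hat\xi\|_\delta\le6 .
\end{equation}

\emph{Step 3.} A \emph{witness} for $\alpha$ is a triple $(\theta,c,Y)$ such that $\theta\in I$, $c$ is a code of $Y$, and $(\theta,JZ^c(\theta))\in\operatorname{supp}\psi_\alpha$. Its \emph{polynomial} is the Taylor polynomial of degree $k$ of $Y$ at $\theta$.

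Suppose that $|\alpha|=j$, that $|\hat\alpha|\in\{j,j+1\}$, and that the two supports meet. Take witnesses $(\theta,c,Y)$ and $(\hat\theta,\hat c,\hat Y)$ for them, with polynomials $\Pi$ and $\hat\Pi$. Using \eqref{supp} twice and the bound $|UZ^c|\le1$, we get
\[
|\theta-\hat\theta|\le4\delta,\qquad\|JZ^c(\hat\theta)-JZ^{\hat c}(\hat\theta)\|_\delta\le C .
\]
By \eqref{hol} at $\hat\theta$ and Taylor's formula for $Y\in C^\mu$, it follows that
\begin{equation}\label{pp}
|(\Pi-\hat\Pi)^{(l)}|\le C\delta^{\mu-l}\qquad(l\le k)\quad\text{on both supports.}
\end{equation}

\emph{Step 4.} Discard the indices $\alpha$ that have no witness. For each remaining one, choose a witness and let $\Pi_\alpha(\theta)$ be its polynomial. Define
\[
f_0=\sum_{|\alpha|=0}\psi_\alpha\Pi_\alpha,\qquad f_{j+1}=f_j+\sum_{|\alpha|=j,\ |\hat\alpha|=j+1}\psi_\alpha\psi_{\hat\alpha}\,(\Pi_{\hat\alpha}-\Pi_\alpha).
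\]
By \eqref{dpsi}, \eqref{pp} and the Leibniz rule, $|D^l(f_{j+1}-f_j)|\le C2^{-j(\mu-l)}$ on bounded sets. This is summable for $l\le k$.

At a point $(\theta,JZ^c(\theta))$ as in the statement, all discarded $\psi_\alpha$ vanish. There the sums telescope to $f_j=\sum_{|\alpha|=j}\psi_\alpha\Pi_\alpha$. By \eqref{pp} with $\hat\alpha=\alpha$, this value is within $C2^{-j\mu}$ of $Y(\theta)$.
\end{proof}

\subsection{Return to the original time}\label{end}

\begin{proof}[Proof of Proposition \ref{key}]
\emph{Step 1. The transformation.} Let $x$ be the state of the system $z_i^{(p_i+k-1)}=u_i$, and let $\bar x=(z_i^{(l)})_{l<p_i}$. Along a trajectory with $\dot z_1>0$, take $\theta=z_1$ as the independent variable, write $t=t(\theta)$, and put
\begin{equation}\label{chg}
Z_1(\theta)=t(\theta)-\theta+1,\qquad Z_i(\theta)=z_i(t(\theta))\quad(i\ge2).
\end{equation}
We have $\frac d{d\theta}=\dot z_1^{-1}\frac d{dt}$. So each $Z_i^{(l)}$, except $Z_1$ itself, is a fixed smooth function of the derivatives of $z_1$ and $z_i$ of order at most $l$. Now $Z_1$ does not occur in $JZ$, and $p_i\le p_1$. Hence $(\theta,JZ)=\Phi(\bar x)$ for a smooth map $\Phi$ on $\{\dot z_1>0\}$. Likewise, $(UZ)^{(l)}$ is a smooth function of $(x,u)$ there for $l<k$.

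Let $\zeta(z_1,\dot z_1)$ be smooth, equal to $1$ on $I\times[\frac12,2]$, and compactly supported in $(-1,M+3)\times(0,\infty)$. Put $\varphi_j=\zeta\cdot(f_j\circ\Phi)$, extended by zero. This is a smooth function of $\bar x$. So its $l$-th time derivative $\varphi_j^{[l]}$ along the system is a function of $x$ for $l<k$, and of $(x,u)$ for $l=k$.

By the chain rule, $\varphi_j^{[l]}$ is a combination of $f_j,Df_j,\dots,D^lf_j$ whose coefficients are smooth, independent of $j$, and zero outside the support of $\zeta$. By Lemma \ref{dec}, it converges locally uniformly to a continuous function $\varphi^{[l]}$ for each $l\le k$. In the limit, $\frac d{dt}\varphi^{[l]}=\varphi^{[l+1]}$ along every trajectory for $l<k$. Therefore
\[
H=(\varphi^{[0]},\dots,\varphi^{[k-1]}),\qquad G=\varphi^{[k]}
\]
bring the system to $y^{(k)}=v$, and 1) holds.

\emph{Step 2. The choice of a code.} Let $y$ have $C^\kappa$ norm at most $M$. For a word $c$ put
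\[
t^c=\theta-1+Z_1^c,\qquad t^c_j=\theta-1+(Z^c_{[j]})_1 .
\]
We need a word $c$ that is a code of $y\circ t^c$.

By Lemma \ref{enc} 1), the derivatives of order $1,\dots,p_1$ of $t^c$ and $t_j^c$ are bounded by $2$, and their first derivatives lie in $[\frac34,\frac54]$. Moreover,
\begin{equation}\label{tt}
|(t^c-t^c_{j-1})^{(l)}|\le\e_j^{p_1-l}\qquad(l\le p_1).
\end{equation}
Recall that $K+1\le p_1$. By the chain rule, there is a constant $C_0$, \emph{depending only on $M$ and $\kappa$}, such that $y\circ t^c$ and all $y\circ t^c_j$ have $C^\kappa$ norm at most $C_0$, and
\begin{equation}\label{yy}
|(y\circ t^c-y\circ t^c_{j-1})^{(l)}|\le C_0\,\e_j^{\kappa-l}\qquad(l\le K).
\end{equation}
Indeed, changing the argument of the derivatives of $y$ costs $O(\e_j^{p_1\min\{1,\kappa-l\}})$, and changing the derivatives of the inner function costs $O(\e_j^{p_1-l})$. Since $C_0$ does not depend on $R$ or $L$, we may take $R=1+(1+3^\kappa)C_0$ from the outset.

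We now choose the labels level by level. By Lemma \ref{enc} 2), those of level less than $j$ determine $t^c_{j-1}$. For $\tau\in T_j$, take the Taylor polynomial of degree $K$ of $y\circ t^c_{j-1}$ at $\tau-3\e_j$. Round its $l$-th derivative at $\tau$ down to $\e_j^{\kappa-l}\Z^N$ for each $l$, and let $P_{j,\tau}$ be the result. Adding the rounding error, the Taylor remainder and \eqref{yy}, we see that $c$ is a code of $y\circ t^c$.

\emph{Step 3. The lift.} Let $z_1$ be the inverse function of $t^c$, and let $z_i=Z_i^c\circ z_1$ for $i\ge2$. Then $z_i\in C^{p_i+k-1}$, so these functions define a trajectory. Its signal \eqref{chg} is $Z^c$.

Since $t^c(0)\le0$ and $t^c(M+2)\ge M$, we have $z_1\in I$ and $\dot z_1\in[\frac12,2]$ on $[0,M]$. By Lemma \ref{dec}, with $\theta=z_1(t)$,
\[
\varphi^{[0]}(x(t))=f(\theta,JZ^c(\theta))=y(t^c(\theta))=y(t)\qquad(0\le t\le M).
\]
Differentiating $k$ times gives 2).
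\end{proof}

\begin{remark}
Within the bounded class of Proposition \ref{key}, the lift does not anticipate. If two curves agree on $(-\infty,t_0]$, where $0\le t_0\le M$, then their lifts agree on $[0,t_0]$. Indeed, let $t^c(\theta_0)=t_0$. A label alive at some $\theta\le\theta_0$ has $\tau-3\e_j<\theta_0-\e_j$. By \eqref{tt}, it uses $y$ only at the time $t^c_{j-1}(\tau-3\e_j)\le t_0-\frac34\e_j+\e_j^2<t_0$. The claim follows from Lemma \ref{enc} 2) by induction on $j$.
\end{remark}

\section{Appendix A: Proof of Proposition \ref{aff}}

For continuous controls we have
\begin{equation}\label{int}
H(x(T))-H(x(0))=\int_0^T\big[A_2H(x(t))+B_2G(x(t),u(t))\big]\,dt .
\end{equation}
By dominated convergence, this also holds for piecewise constant controls.

Fix an initial state $x^0$, vectors $u^0,u^1\in\R^r$ and $\lambda\in(0,1)$. Put $\bar u=\lambda u^0+(1-\lambda)u^1$, and let $\bar x(t)$ be the solution from $x^0$ with the constant control $\bar u$. Consider periodic controls equal to $u^0$ on a fraction $\lambda$ of each period and to $u^1$ on the rest. As the period tends to zero, the solutions from $x^0$ converge uniformly to $\bar x$. Passing to the limit in \eqref{int}, and comparing with \eqref{int} for $\bar u$, we obtain
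\[
\int_0^TB_2\big[\lambda G(\bar x(t),u^0)+(1-\lambda)G(\bar x(t),u^1)-G(\bar x(t),\bar u)\big]\,dt=0 .
\]
Divide by $T$ and let $T\to0$. Since $B_2$ is injective, $G(x^0,\cdot)$ is affine. Its coefficients are continuous in $x^0$ because $G$ is continuous. \qed

\begin{thebibliography}{99}
\bibitem{BP} L. Baratchart and J.-B. Pomet, On local linearization of control systems, \emph{J. Dyn. Control Syst.} 15 (2009), 471--536.
\bibitem{Br} P. Brunovsk\'y, A classification of linear controllable systems, \emph{Kybernetika} 6 (1970), 173--188.
\bibitem{EL} P. Erd\H{o}s and L. Lov\'asz, Problems and results on 3-chromatic hypergraphs and some related questions, in \emph{Infinite and Finite Sets}, North-Holland, 1975, 609--627.
\bibitem{Gr} K. A. Grasse, Lifting of trajectories of control systems related by smooth mappings, \emph{Systems Control Lett.} 54 (2005), 195--205.
\bibitem{HT} P. Haj{\l}asz and J. T. Tyson, Sobolev Peano cubes, \emph{Michigan Math. J.} 56 (2008), 687--702.
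\bibitem{He} M. Heymann, Controllability indices and feedback simulation, \emph{SIAM J. Control Optim.} 14 (1976), 769--789.
\bibitem{Ka} R. Kaufman, A singular map of a cube onto a square, \emph{J. Differential Geom.} 14 (1979), 593--594.
\bibitem{KB} A. N. Kolmogorov and Ya. M. Barzdin, On the realization of networks in three-dimensional space, \emph{Problemy Kibernet.} 19 (1967), 261--268.
\bibitem{Li} J. Li, Classifications of linear controlled systems, arXiv:0805.0631 (2008).
\bibitem{NN} A. Naor and O. Neiman, Assouad's theorem with dimension independent of the snowflaking, \emph{Rev. Mat. Iberoam.} 28 (2012), 1123--1142.
\bibitem{PLS} G. J. Pappas, G. Lafferriere and S. Sastry, Hierarchically consistent control systems, \emph{IEEE Trans. Automat. Control} 45 (2000), 1144--1160.
\bibitem{Wh} H. Whitney, Analytic extensions of differentiable functions defined in closed sets, \emph{Trans. Amer. Math. Soc.} 36 (1934), 63--89.
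\bibitem{Wil} J. C. Willems, Topological classification and structural stability of linear systems, \emph{J. Differential Equations} 35 (1980), 306--318.
\end{thebibliography}

\end{document}
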